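\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{{\sf T}}
\newcommand{\hp}{{\sf H}}

\begin{document}

\title{A Short Convergence Proof for Randomized Sketching Based Beamforming in Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized zero-forcing (RZF) beamforming is costly to compute in massive MIMO systems. Choi, Jiang, Shi, Liu and Letaief approximated it by a sketched iteration. They showed that both the beamformer and its sum-rate converge linearly, provided that the sketch satisfies either a subspace embedding condition or a ridge-weighted version of it. We give a short, self-contained proof of these results. After a diagonal scaling, the error of each iterate is a matrix of small norm times the last update, so the triangle inequality gives convergence. The two conditions correspond to two scalings of the same identity. The sum-rate bound then follows from the mean value theorem in the received powers, with the reciprocal of the noise power as its constant. We also show that the explicit constant in the original sum-rate proof is valid near the RZF beamformer, but not for every approximation.
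\end{abstract}

\begin{IEEEkeywords}
Massive MIMO, regularized zero-forcing, randomized sketching, Richardson iteration, sum-rate.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{arge} antenna arrays let a base station (BS) serve many users at once, provided that it can recompute its beamformers whenever the channel changes. Regularized zero-forcing (RZF) beamforming \cite{peel} is a standard choice, but its direct evaluation costs $\mathcal{O}(MK^2)$ operations for $M$ antennas and $K\le M$ users. To reduce this cost, Choi \emph{et al.} \cite{choi} solve the RZF linear system by a Richardson iteration whose preconditioner is built from a random sketch of the channel.

Their main result has two parts. First, under either of two spectral conditions on the sketch, the iterates converge linearly to the RZF matrix \cite[Thms.~1, 2]{choi}. This part is obtained by applying two theorems of Chowdhury, Yang and Drineas \cite{cyd} to each column. Second, the sum-rate error is controlled by the beamformer error, and hence also decays linearly \cite[Thms.~6, 7, Cor.~8]{choi}. This part rests on three auxiliary inequalities and a term-by-term estimate of the signal-to-interference-plus-noise ratios (SINRs).

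Iterations of this kind have been analyzed in two ways. One uses optimality conditions. Zhang \emph{et al.} \cite{zhang} obtained the contraction factor $\delta/(1-\delta)$, for a sketch of distortion $\delta$, by comparing two dual programs. Pilanci and Wainwright \cite{pw} used a similar argument for the iterative Hessian sketch, and \cite{wang} showed that the two methods are dual to each other. The other way computes the sketched inverse in singular vector coordinates. Kacham and Woodruff \cite[Lemmas~3.2, 3.3]{kw} identify the error with the solution of a residual ridge problem. They then express the exact and sketched solutions through the inverse singular values, and bound the smallest singular value of a perturbed matrix. Ma, Li and Drineas \cite{mld} write the error as a product of perturbed inverses, and use a second inverse formula for ridge leverage sampling.

In this paper we compare the error with the \emph{last update} instead of the previous error. The sketched matrix then enters linearly, and the required identity can be read off the algorithm. No auxiliary optimization problem is needed, the singular values are never inverted, and no perturbed inverse is expanded or estimated. Both convergence theorems follow from this one identity by the triangle inequality. For the sum-rate, a single application of the mean value theorem replaces the three auxiliary inequalities and closes a gap in their use.

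The contribution is this shorter route. The contraction factor is that of \cite{zhang}, and an equation equivalent to our \eqref{eq:scale1} appears, after the manipulations just described, inside the proof of \cite[Lemma~3.3]{kw}. The scaling in \eqref{eq:scale2} is the usual energy norm of a preconditioned iteration; see \cite{lp} for its use in sketched ridge regression. None of these works is invoked in our proofs. Like the results they reprove, our convergence theorems are deterministic statements about a sketch that meets the stated condition. Sample sizes for meeting it are given in \cite{cyd} and are not considered here.

\subsection{Outline}
Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:conv} proves convergence of the beamformer, and Sec.~\ref{sec:rate} treats the sum-rate. Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:minor} compares our constants with those of \cite{choi}, and Appendix~\ref{app:rate} proves the sum-rate bound.

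\subsection{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and use $\|\bm X\bm Y\|_F\le\|\bm X\|_2\|\bm Y\|_F$ freely. The $i$-th row of $\bm X$ is $\bm X_{i*}$. The superscripts $\tp$ and $\hp$ mean transpose and conjugate transpose. Logarithms are natural. Statement numbers in \cite{choi} refer to the arXiv preprint.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model}
A BS with $M$ antennas serves $K\le M$ single-antenna users. The channel matrix is $\bm H=[\bm h_1,\dots,\bm h_K]^{\hp}\in\C^{K\times M}$, and the noise power is $\sigma^2>0$. For a beamforming matrix $\bm W\in\C^{M\times K}$, put
\begin{align*}
\phi_{kj}(\bm W)&=|(\bm H\bm W)_{kj}|^2,\\
J_k(\bm W)&=\sigma^2+\sum_{j\ne k}\phi_{kj}(\bm W).
\end{align*}
Thus $\phi_{kj}$ is the power that user $k$ receives from stream $j$, and $J_k$ is that user's interference plus noise. The sum-rate is
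\begin{equation}\label{eq:R}
R(\bm W)=\sum_{k=1}^K\log\Big(1+\frac{\phi_{kk}(\bm W)}{J_k(\bm W)}\Big).
\end{equation}

\subsection{Regularized Zero-Forcing Beamforming}
Given a regularizer $\lambda>0$ and a power normalization $\beta>0$, the RZF matrix is
\begin{equation}\label{eq:rzf}
\bm W^*=\lambda\beta\,\bm H^{\hp}(\bm H\bm H^{\hp}+\lambda\bm I_K)^{-1}.
\end{equation}
We identify $\bm W$ with the matrix $\bm M\in\R^{2M\times K}$ obtained by stacking $\Re(\bm W)$ on $\Im(\bm W)$. This preserves the Frobenius norm. Set
\begin{equation*}
\bm Q=\begin{bmatrix}\Re(\bm H)&-\Im(\bm H)\\ \Im(\bm H)&\Re(\bm H)\end{bmatrix},\qquad
\bm\Lambda=\lambda\beta\begin{bmatrix}\bm I_K\\ \bm 0\end{bmatrix}.
\end{equation*}
Then $\bm H$ and $\bm H^{\hp}$ act as $\bm Q$ and $\bm Q^{\tp}$, so \eqref{eq:rzf} becomes
\begin{equation*}
\bm M^*=\bm Q^{\tp}\bm A^{-1}\bm\Lambda,\qquad \bm A=\bm Q\bm Q^{\tp}+\lambda\bm I_{2K}.
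\end{equation*}
The problem is to bound the error in $\bm W^*$ and in $R(\bm W^*)$ when $\bm A^{-1}\bm\Lambda$ is computed by the iteration below.

\section{Randomized Sketching for RZF Beamforming}\label{sec:conv}

\subsection{The Sketching Based Beamformer}
Fix a sketching matrix $\bm S\in\R^{2M\times L}$ and let
\begin{equation*}
\bm E=\bm Q\bm S\bm S^{\tp}\bm Q^{\tp}+\lambda\bm I_{2K},
\end{equation*}
which is positive definite. The algorithm of \cite{choi,cyd} starts from $\bm\Lambda^{(0)}=\bm\Lambda$, $\bm Y^{(0)}=\bm 0$ and $\widetilde{\bm M}^{(0)}=\bm 0$. For $j=1,2,\dots$ it computes
\begin{itemize}
\item[(i)] $\bm\Lambda^{(j)}=\bm\Lambda^{(j-1)}-\lambda\bm Y^{(j-1)}-\bm Q\widetilde{\bm M}^{(j-1)}$;
\item[(ii)] $\bm Y^{(j)}=\bm E^{-1}\bm\Lambda^{(j)}$;
\item[(iii)] $\widetilde{\bm M}^{(j)}=\bm Q^{\tp}\bm Y^{(j)}$.
\end{itemize}
Its output after $t$ steps is $\widehat{\bm M}^{(t)}=\sum_{j=1}^t\widetilde{\bm M}^{(j)}$, with complex form $\widehat{\bm W}^{(t)}$.

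\subsection{Convergence Analysis}
Let $\bm Q=\bm U\bm\Sigma\bm V^{\tp}$ be a thin singular value decomposition. Here $\bm U\in\R^{2K\times2K}$ is orthogonal, $\bm V\in\R^{2M\times2K}$ has orthonormal columns, and the singular values are $\sigma_1\ge\dots\ge\sigma_{2K}\ge0$. Define
\begin{gather*}
\bm G=\bm\Sigma^2+\lambda\bm I,\qquad \bm\Sigma_\lambda=\bm\Sigma\bm G^{-1/2},\\
\bm F=\bm V^{\tp}\bm S\bm S^{\tp}\bm V-\bm I .
\end{gather*}
The matrices $\bm G$ and $\bm\Sigma_\lambda$ are diagonal, $\|\bm\Sigma_\lambda\|_2\le1$, and
\begin{equation}\label{eq:AE}
\bm A=\bm U\bm G\bm U^{\tp},\qquad \bm E-\bm A=\bm U\bm\Sigma\bm F\bm\Sigma\bm U^{\tp}.
\end{equation}
For $t\ge0$, we track the error in the linear system,
\begin{equation*}
\bm Z_t=\bm U^{\tp}\Big(\bm A^{-1}\bm\Lambda-\sum_{j=1}^t\bm Y^{(j)}\Big).
\end{equation*}
Since $\bm M^*-\widehat{\bm M}^{(t)}=\bm V\bm\Sigma\bm Z_t$, we have
\begin{equation}\label{eq:err}
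\|\widehat{\bm W}^{(t)}-\bm W^*\|_F=\|\bm\Sigma\bm Z_t\|_F,\quad
\|\bm W^*\|_F=\|\bm\Sigma\bm Z_0\|_F.
\end{equation}

\begin{lemma}\label{lem:id}
For every sketch $\bm S$ and every $t\ge1$,
\begin{equation}\label{eq:id}
\bm G\bm Z_t=\bm\Sigma\bm F\bm\Sigma\,(\bm Z_{t-1}-\bm Z_t).
\end{equation}
\end{lemma}
\begin{proof}
Steps (i) and (iii) give $\bm\Lambda^{(j+1)}=\bm\Lambda^{(j)}-\bm A\bm Y^{(j)}$, with $\bm\Lambda^{(1)}=\bm\Lambda$. Summing over $j\le t$ gives $\bm\Lambda^{(t+1)}=\bm A\bm U\bm Z_t$. On the other hand, $\bm\Lambda^{(t)}=\bm E\bm Y^{(t)}$ by (ii), so $\bm\Lambda^{(t+1)}=(\bm E-\bm A)\bm Y^{(t)}$. Equate the two expressions, and substitute \eqref{eq:AE} and $\bm U^{\tp}\bm Y^{(t)}=\bm Z_{t-1}-\bm Z_t$.
\end{proof}

Suppose that matrices $\bm D_t$ satisfy $\bm D_t=\bm T(\bm D_{t-1}-\bm D_t)$ for all $t\ge1$, where $\|\bm T\|_2\le\delta<1$. The triangle inequality gives $\|\bm D_t\|_F\le\delta\|\bm D_{t-1}\|_F+\delta\|\bm D_t\|_F$, and therefore
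\begin{equation}\label{eq:tri}
\|\bm D_t\|_F\le\Big(\frac{\delta}{1-\delta}\Big)^t\|\bm D_0\|_F.
\end{equation}
Each of the next two proofs scales \eqref{eq:id} into this form.

\begin{theorem}[{\cite[Thm.~1]{choi}}]\label{thm:1}
Let $0<\varepsilon<1$, and suppose that
\begin{equation}\label{eq:c1}
\|\bm V^{\tp}\bm S\bm S^{\tp}\bm V-\bm I_{2K}\|_2\le\frac{\varepsilon}{2}.
\end{equation}
Then, for every $t\ge1$,
\begin{equation*}
\|\widehat{\bm W}^{(t)}-\bm W^*\|_F\le\varepsilon^t\|\bm W^*\|_F.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\bm D_t=\bm\Sigma\bm Z_t$. Multiplying \eqref{eq:id} on the left by $\bm\Sigma\bm G^{-1}$ gives
\begin{equation}\label{eq:scale1}
\bm D_t=\bm\Sigma_\lambda^2\bm F\,(\bm D_{t-1}-\bm D_t).
\end{equation}
So \eqref{eq:tri} holds with $\delta=\varepsilon/2$. Since $\delta/(1-\delta)\le\varepsilon$, the claim follows from \eqref{eq:err}.
\end{proof}

The second theorem weights the distortion by $\bm\Sigma_\lambda$. It contains \cite[Thm.~2]{choi}, which reaches the same conclusion with the smaller threshold $\varepsilon/(4\sqrt2)$ in place of $\varepsilon/3$.

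\begin{theorem}\label{thm:2}
Let $0<\varepsilon<1$, and suppose that
\begin{equation}\label{eq:c2}
\|\bm\Sigma_\lambda\bm V^{\tp}\bm S\bm S^{\tp}\bm V\bm\Sigma_\lambda-\bm\Sigma_\lambda^2\|_2\le\frac{\varepsilon}{3}.
\end{equation}
Choose $\xi\in\{0,\dots,2K\}$ such that $\sigma_i^2\ge\lambda$ for all $i\le\xi$. Let $\bm U_{\xi,\perp}$ consist of the last $2K-\xi$ columns of $\bm U$, and put
\begin{equation*}
\eta_\xi=\frac{1}{\sqrt{2\lambda}}\|\bm U_{\xi,\perp}^{\tp}\bm\Lambda\|_F.
\end{equation*}
Then, for every $t\ge1$,
\begin{equation*}
\|\widehat{\bm W}^{(t)}-\bm W^*\|_F\le\frac{\varepsilon^t}{\sqrt2}\big(\|\bm W^*\|_F^2+\eta_\xi^2\big)^{1/2}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\bm D_t=\bm G^{1/2}\bm Z_t$. Multiplying \eqref{eq:id} on the left by $\bm G^{-1/2}$ gives
\begin{equation}\label{eq:scale2}
\bm D_t=\bm\Sigma_\lambda\bm F\bm\Sigma_\lambda\,(\bm D_{t-1}-\bm D_t).
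\end{equation}
So \eqref{eq:tri} holds with $\delta=\varepsilon/3$, and $\delta/(1-\delta)\le\varepsilon/2$. Hence
\begin{equation*}
\|\bm\Sigma\bm Z_t\|_F\le\|\bm D_t\|_F\le\frac{\varepsilon^t}{2}\|\bm D_0\|_F.
\end{equation*}
It remains to bound $\bm D_0=\bm G^{1/2}\bm Z_0=\bm G^{-1/2}\bm U^{\tp}\bm\Lambda$. In the rows $i\le\xi$, use the first expression and $\sigma_i^2+\lambda\le2\sigma_i^2$. In the other rows, use the second expression and $\sigma_i^2+\lambda\ge\lambda$. This gives
\begin{equation*}
\|\bm D_0\|_F^2\le2\|\bm\Sigma\bm Z_0\|_F^2+2\eta_\xi^2,
\end{equation*}
and \eqref{eq:err} completes the proof.
\end{proof}

Identity \eqref{eq:scale1} also supplies a stopping rule. There $\bm D_{t-1}-\bm D_t=\bm V^{\tp}\widetilde{\bm M}^{(t)}$, so under \eqref{eq:c1} the error after $t$ steps is at most $\frac{\varepsilon}{2}\|\widetilde{\bm M}^{(t)}\|_F$.

\section{Sum-Rate Analysis of the Approximate Beamformers}\label{sec:rate}
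We now pass from the beamformer error to the sum-rate error. The following bound makes no assumption on either beamformer. With $\bm W=\bm W^*$, it gives the key estimate \cite[Thm.~6]{choi}, which asserts \eqref{eq:key} for some constant $C$ that does not depend on $\widehat{\bm W}$.

\begin{theorem}\label{thm:3}
Let $\bm W,\widehat{\bm W}\in\C^{M\times K}$ and $\bm\Delta=\widehat{\bm W}-\bm W$. Let $\nu$ be the smallest of the $2K$ numbers $J_k(\bm W)$ and $J_k(\widehat{\bm W})$. Then, for every $C\ge1/\nu$,
\begin{multline}\label{eq:key}
|R(\widehat{\bm W})-R(\bm W)|\\
\le C\|\bm H\|_F^2\big(\|\bm\Delta\|_F^2+2\|\bm\Delta\|_F\|\bm W\|_F\big).
\end{multline}
In particular, since $\nu\ge\sigma^2$, one can always take $C=1/\sigma^2$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:rate}.
\end{proof}

Combining this with Sec.~\ref{sec:conv} gives linear convergence of the sum-rate.

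\begin{corollary}[{\cite[Thm.~7, Cor.~8]{choi}}]\label{cor:4}
Let $C=1/\sigma^2$. If $\|\widehat{\bm W}-\bm W^*\|_F\le b\,(\|\bm W^*\|_F+\eta)$ with $0\le b\le1$ and $\eta\ge0$, then
\begin{equation}\label{eq:cor}
|R(\widehat{\bm W})-R(\bm W^*)|\le3Cb\,\|\bm H\|_F^2\big(\|\bm W^*\|_F+\eta\big)^2.
\end{equation}
In particular, for $0<\varepsilon<1$ and every $t\ge1$, the iterate $\widehat{\bm W}=\widehat{\bm W}^{(t)}$ satisfies \eqref{eq:cor} with
\begin{itemize}
\item[(i)] $b=\varepsilon^t$ and $\eta=0$, if $\bm S$ satisfies \eqref{eq:c1};
\item[(ii)] $b=\varepsilon^t$ and $\eta=\eta_\xi$, if $\bm S$ satisfies \eqref{eq:c2} and $\eta_\xi$ is as in Theorem~\ref{thm:2}.
\end{itemize}
\end{corollary}
\begin{proof}
The last factor in \eqref{eq:key} is at most $(b^2+2b)(\|\bm W^*\|_F+\eta)^2$, and $b^2+2b\le3b$. Parts (i) and (ii) then follow from Theorems~\ref{thm:1} and~\ref{thm:2}.
\end{proof}

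\section{Conclusion}\label{sec:concl}
We reproved the linear convergence of the sketching based RZF beamformer and of its sum-rate, under either condition \eqref{eq:c1} or condition \eqref{eq:c2}. Convergence of the beamformer reduces to the identity \eqref{eq:id} and the triangle inequality. Convergence of the sum-rate reduces to a bound on its derivatives with respect to the received powers.

\appendices

\section{Minor Remarks on the Constants}\label{app:minor}
These remarks are not used in any proof.

\emph{The constant $C$.} The statement of \cite[Thm.~6]{choi} leaves $C$ unspecified, but its proof arrives at the value
\begin{equation*}
C_0=2\max_k\max\Big\{\frac{1}{J_k(\bm W^*)},\ \frac{\phi_{kk}(\bm W^*)}{J_k(\bm W^*)^2}\Big\}.
\end{equation*}
That proof applies \cite[Lemma~3]{choi}, which requires $x\ge0$, to $x=J_k(\widehat{\bm W})-J_k(\bm W^*)$, which can be negative.

Theorem~\ref{thm:3} justifies $C_0$ whenever $J_k(\widehat{\bm W})\ge J_k(\bm W^*)/2$ for all $k$, because then $1/\nu\le C_0$. This covers a neighborhood of $\bm W^*$, and so all sufficiently late iterates in Theorems~\ref{thm:1} and~\ref{thm:2}.

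For arbitrary $\widehat{\bm W}$, the value $C_0$ can fail. Take $M=K=2$, $\bm h_1=\bm h_2=\bm h=(1,0)^{\tp}$ and $\sigma^2=e^{-18}$. With total power $2$, \eqref{eq:rzf} gives $\bm W^*=[\bm h,\bm h]$ for every $\lambda>0$, and $C_0<2$. For $\widehat{\bm W}=[\bm h,\bm 0]$,
\begin{equation*}
R(\widehat{\bm W})-R(\bm W^*)>18-2\log2>16.
\end{equation*}
The right side of \eqref{eq:key} with $C=C_0$ is less than $4(1+2\sqrt2)<16$. By continuity, the failure persists for nearby channels of full rank.

\emph{The term $\eta_\xi$.} In \cite[Cor.~8(ii)]{choi}, the additive term is printed with the index $2K$ and the operator norm, which would make it vanish. We have read it as $\eta_\xi$, the term that Theorem~\ref{thm:2} supplies. For $\bm H\ne\bm 0$, the printed form also follows from Corollary~\ref{cor:4}, on multiplying $C$ by $(1+\eta_\xi/\|\bm W^*\|_F)^2$. This factor depends on neither $t$ nor $\bm S$.

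\section{Proof of Theorem~\ref{thm:3}}\label{app:rate}
Regard \eqref{eq:R} as a function of the $K^2$ powers $\phi_{kj}\ge0$:
\begin{equation*}
R=\sum_k\big[\log(J_k+\phi_{kk})-\log J_k\big].
\end{equation*}
Its partial derivatives are
\begin{equation*}
\frac{\partial R}{\partial\phi_{kk}}=\frac{1}{J_k+\phi_{kk}},\qquad
\frac{\partial R}{\partial\phi_{kj}}=\frac{1}{J_k+\phi_{kk}}-\frac{1}{J_k}
\end{equation*}
for $j\ne k$. Both have absolute value at most $1/J_k$. Each $J_k$ is affine in the powers, so $J_k\ge\nu$ on the segment joining the powers of $\bm W$ to those of $\widehat{\bm W}$. Write $x_{kj}=(\bm H\bm W)_{kj}$ and $d_{kj}=(\bm H\bm\Delta)_{kj}$. The mean value theorem on this segment, followed by the Cauchy--Schwarz inequality, gives
\begin{align*}
\nu\,|R(\widehat{\bm W})-R(\bm W)|
&\le\sum_{k,j}\big||x_{kj}+d_{kj}|^2-|x_{kj}|^2\big|\\
&\le\sum_{k,j}\big(|d_{kj}|^2+2|d_{kj}||x_{kj}|\big)\\
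&\le\|\bm H\bm\Delta\|_F^2+2\|\bm H\bm\Delta\|_F\|\bm H\bm W\|_F.
\end{align*}
Finally, $\|\bm H\bm X\|_F\le\|\bm H\|_F\|\bm X\|_F$ for $\bm X=\bm\Delta$ and $\bm X=\bm W$. This proves \eqref{eq:key}.\hfill$\square$

\end{document}
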